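\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,fullpage}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Fc}{\mathcal{F}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Bc}{\mathcal{B}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\KL}[2]{KL(#1\,\|\,#2)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\rj}{\rho^{\mathrm{joint}}_m}
\newcommand{\rc}{\rho^{\mathrm{casc}}_m}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Worst-Case Rates for Kernel Exponential Family Estimation\\ via Mixtures of Dual Samplers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Doubly dual embedding fits a kernel exponential family by solving a min-max problem between a sampler and an RKHS critic, and returns the critic as the log-density. Its published error bound is linear in the $KL$ accuracy $\eps$ of the sampler family. We show that this bound can fail for nonconvex families, and we determine the worst-case error when the sampler is a jointly optimized mixture of $m$ members of the family. For well-specified models with Sobolev-type kernels, bounded sampler densities and the best regularization, the sampler contributes an error of order $\eps^{1/3}$ for $m=1$, $\eps^{1/2}$ for $2\le m\le\eps^{-1/2}$, and $1/m+\eps$ for larger $m$. Thus order $1/\eps$ components are necessary and sufficient to recover the linear term. In contrast, a cascade that fits the components one at a time, using exact expectations, contributes $\eps^{1-(2/3)^m}$. It needs only $\log_{3/2}\log(1/\eps)$ components, and this is optimal up to an additive constant when the fits come from a worst-case oracle.
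\end{abstract}

\section{Introduction}\label{sec:intro}

A kernel exponential family models a log-density by a function in a reproducing kernel Hilbert space (RKHS). Penalized maximum likelihood estimation (MLE) is statistically well understood for this model: if the spectrum of the kernel decays as $l^{-r}$, its $KL$ error from $n$ observations is of order $n^{-r/(r+1)}$ \citep{GuQiu93}. Its practical difficulty is the partition function. Score matching avoids this function by changing the loss \citep{Sri17}.

\citet{DDE} keep the likelihood and replace the partition function by its Fenchel dual. Their \emph{doubly dual embedding} (DDE) minimizes over a sampler and maximizes over an RKHS critic. This is a $KL$-regularized MMD GAN whose critic estimates the log-density; see also \citet{ZDai17}. Their Theorem~4 bounds the error by $O(n^{-r/(r+1)}+\eps)$, where $\eps$ is the $KL$ accuracy with which the sampler family approximates the members of the model. The proof treats the solution as a saddle point. However, the families of interest, such as transport maps, are not convex, and GANs with nonconvex generator classes need not have saddle points \citep{FarOzd20}. Later dual methods use the max-min order \citep{ADE} or optimize over all distributions \citep{Dom21}, and so do not settle what the min-max estimator achieves.

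The standard remedy for nonconvexity is to mix several generators. For a critic with $p$ parameters, \citet{Arora17} obtain an $\eps$-equilibrium with $\tilde O(p/\eps^2)$ generators, and \citet{Zhang18} reduce the number to $O(p/\eps)$. These results concern other GAN objectives, and they give nothing when $p=\infty$. For entropy-regularized objectives, entropic fictitious play \citep{Chen22} reaches duality gap $\eps$ with $O(\eps^{-1}\log(1/\eps))$ exact Gibbs components at a fixed regularization level \citep{Nit23}. All of these are upper bounds on a duality gap. In DDE the regularization vanishes with $n$, each component is inexact, and the quantity of interest is the statistical error of the critic.

In this paper, we determine that error for every number $m$ of components, in the well-specified case. The upper bounds hold for continuous kernels on compact domains with polynomial spectral decay. The lower bounds match them up to constants for Sobolev-type kernels and small $\eps$, in the worst case over sampler families. Section~\ref{sec:minmax} shows that the min-max estimator can be inconsistent at the usual tuning, even if $\eps$ is the square of the statistical rate. Section~\ref{sec:alg} introduces a cascade in which each new component cancels the error of the previous one. Section~\ref{sec:theory} gives the rates in Table~\ref{tab:rates}. For joint optimization, a second component improves the exponent from $1/3$ to $1/2$, and further components give no improvement in order until there are about $\eps^{-1/2}$ of them. The cascade reaches order $\eps$ with doubly logarithmically many components. It uses exact expectations, so this result concerns the size of the mixture and not running time.

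\begin{table}[h]
\centering
\caption{The term that an $\eps$-accurate sampler family adds to $n^{-r/(r+1)}$ in the worst case, under Assumptions~\ref{as:upper} and~\ref{as:lower} and with the best regularization.}\label{tab:rates}
\begin{tabular}{lccc}
\toprule
 & $m=1$ & $m\ge2$ & $m$ needed for order $\eps$\\
\midrule
joint, bounded densities & $\eps^{1/3}$ & $\eps+\min\{\eps^{1/2},m^{-1}\}$ & $\Theta(\eps^{-1})$\\
joint, arbitrary densities & $\eps^{1/3}$ & $\eps+\min\{\eps^{1/2},m^{-1/2}\}$ & $\Theta(\eps^{-2})$\\
sequential, worst-case oracle & $\eps^{1/3}$ & $\eps^{1-(2/3)^m}$ & $\log_{3/2}\log(1/\eps)+O(1)$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

We first fix the model and recall the dual form of the likelihood.

\subsection{Exponential family}

Let $\Omega\subset\mathbb R^d$ be compact and let $P_0$ be a nonatomic Borel probability measure on $\Omega$, with expectation $\EE_0$. All densities are taken with respect to $P_0$. Let $\Hc$ be the RKHS of a kernel $k$, with norm $\|\cdot\|$. For $f\in\Hc$ put
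\[
p_f=\exp(f-A(f)),\qquad A(f)=\log\EE_0[e^{f}],
\]
so that $p_0\equiv1$. The mean embedding of a density $q$ is $\mu(q)=\EE_0[q(x)k(x,\cdot)]$, and we use the same formula for signed $q$. The covariance operator $\Sigma$ is defined by $\ip{g}{\Sigma h}=\operatorname{Cov}_{P_0}(g,h)$. Its positive eigenvalues are $\zeta_1\ge\zeta_2\ge\cdots$, with eigenvectors $e_l$ orthonormal in $\Hc$. We write $V(h)=\ip{h}{\Sigma h}$.

\begin{assumption}\label{as:upper}
The kernel is continuous, $k(x,x)\le1$, and $\zeta_l\le Cl^{-r}$ for some $r>1$.
\end{assumption}
\begin{assumption}[for lower bounds only]\label{as:lower}
For all $l$, $\zeta_l\ge cl^{-r}$. Moreover $1\in\Hc$, and $\Hc$ is closed under products, with $\|gh\|\le C\|g\|\|h\|$.
\end{assumption}
Both assumptions hold for normalized Sobolev kernels of order $s>d/2$, including Mat\'ern kernels, on the cube with the uniform measure. In that case $r=2s/d$.

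The data $\Dc$ are $n$ independent draws from $p^*=p_{f^*}$ with $\|f^*\|\le1$, and $\mu_\Dc$ is their empirical mean embedding. The loss and the statistical rate are
\[
D(f)=\KL{p^*}{p_f}+\KL{p_f}{p^*},\qquad \alpha_n=n^{-r/(r+1)}.
\]
We fix $R\ge5$ and put $\Fc=\{f\in\Hc:\|f\|\le R\}$. Constants, including those in $\lesssim$ and $\asymp$, depend only on $k$, $P_0$, $r$ and $R$. In particular they do not depend on $m$.

\subsection{Fenchel duality and the critic}

For $\eta>0$, the penalized MLE $\hat f$ maximizes $L(f)=\ip{f}{\mu_\Dc}-A(f)-\frac\eta2\|f\|^2$. With $\hat p=p_{\hat f}$, it satisfies $\mu_\Dc=\mu(\hat p)+\eta\hat f$. The DDE payoff is
\begin{equation}\label{eq:payoff}
\ell(f,q)=\ip{f}{\mu_\Dc-\mu(q)}-\frac\eta2\|f\|^2+\KL{q}{p_0}=L(f)+\KL{q}{p_f}.
\end{equation}
DDE evaluates $\KL{q}{p_0}$ through a second dual function. We take that maximization to be exact, as it is when the second function ranges over a dense subset of $C(\Omega)$. Maximizing \eqref{eq:payoff} over $f\in\Hc$ gives the \emph{critic} of $q$ and the dual objective,
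\[
f_q=\frac{\mu_\Dc-\mu(q)}{\eta},\qquad J(q)=\ell(f_q,q)=\frac{\|\mu_\Dc-\mu(q)\|^2}{2\eta}+\KL{q}{p_0}.
\]
Substituting $\mu_\Dc=\mu(\hat p)+\eta\hat f$ and expanding the square gives
\begin{equation}\label{eq:excess}
f_q-\hat f=\frac{\mu(\hat p)-\mu(q)}{\eta},\qquad E(q):=J(q)-J(\hat p)=\KL{q}{\hat p}+\frac\eta2\|f_q-\hat f\|^2 .
\end{equation}
By \eqref{eq:payoff}, the duality gap of the pair $(f_q,q)$ in the unrestricted game is $\KL{q}{p_{f_q}}$. Identities of this kind are standard in mean-field optimization \citep{Nit22}.

\section{The Min-Max Estimator with a Restricted Sampler}\label{sec:minmax}

Let $0<\eps\le1$ and $1\le K\le\infty$. We call a family $\Qc$ of densities \emph{$(\eps,K)$-admissible} if
\begin{itemize}
\item[\bf i)] for every $f\in\Fc$ some $q\in\Qc$ has $\KL{q}{p_f}\le\eps$;
\item[\bf ii)] every $q\in\Qc$ satisfies $q\le K$.
\end{itemize}
The DDE estimator is $\tilde f=f_{\tilde q}$, where $\tilde q$ minimizes $J$ over $\Qc$. By \eqref{eq:excess}, an error in the mean embedding of the sampler reaches the critic multiplied by $1/\eta$. Rounding a single moment is therefore enough to break the estimator. We use the moment
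\[
\phi(q)=\ip{e_1}{\mu(q)-\mu(p_0)},\qquad \phi_\Dc=\ip{e_1}{\mu_\Dc-\mu(p_0)} .
\]

\begin{theorem}[Inconsistency at the usual tuning]\label{thm:example}
Let Assumptions~\ref{as:upper} and~\ref{as:lower} hold, $f^*=0$ and $\eta=\alpha_n$. For large $n$ there is an $(O(\alpha_n^2),O(1))$-admissible family, independent of the data, for which $D(\tilde f)\gtrsim1$ with probability at least $1/2-o(1)$. If the bound on the densities is dropped, the accuracy $O(\alpha_n^2)$ can be made to hold for all $f\in\Hc$.
\end{theorem}
\begin{proof}
Averaging over a uniform shift gives a deterministic lattice $Z=z_0+\eta\mathbb Z$ such that $\dist(\phi_\Dc,Z)\ge\eta/4$ with probability at least $1/2$. On this event every $q$ with $\phi(q)\in Z$ has $|\ip{f_q}{e_1}|\ge1/4$. Lemma~\ref{lem:loss} in the appendix then gives $D(f_q)\gtrsim1$.

Suppose that $\operatorname{Var}_{p_f}(e_1)\gtrsim1$. Then for some $|s|\lesssim\eta$ the density $q=p_f\,(1+s(e_1-\EE_{p_f}e_1))$ has $\phi(q)\in Z$, and $\KL{q}{p_f}\le\chi^2(q\|p_f)\lesssim\eta^2$. This applies to all $f\in\Fc$, so $\Qc=\{q\le2e^{2R}:\phi(q)\in Z\}$ proves the first claim.

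For the second claim take $\Qc=\{q:\phi(q)\in Z\}\cup\{q:\KL{q}{p_0}\ge c\}$ with a small constant $c$. By Pinsker's inequality, each $p_f$ either lies in the second set or has $\operatorname{Var}_{p_f}(e_1)\ge\zeta_1/2$. The density constructed above for $f=0$ has $J\lesssim\eta+\|\mu_\Dc-\mu(p_0)\|^2/\eta$, which tends to $0$ in probability. So the minimizers lie in the first set with probability tending to one. The minima over the lattice constraints are attained, because the sublevel sets of $J$ are weakly compact in $L^1$.
\end{proof}

\paragraph{Remark (connections to the DDE bound):} In the setting of Theorem~\ref{thm:example}, Theorem~4 of \citet{DDE} would give $D(\tilde f)=O(\alpha_n)$. Its proof bounds $\KL{\tilde q}{p_{\tilde f}}$ by $\eps$. By \eqref{eq:payoff} this is valid when $\tilde q$ is a best response to $\tilde f$, but a min-max solution need not be one. That paper defines the accuracy by a supremum over all $f$, while its proof uses a bound on $\|f\|$ and condition ii). Theorem~\ref{thm:example} covers both readings. We work with a ball from now on, since for Sobolev kernels no family with $K<\infty$ has finite accuracy over all of $\Hc$.

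\paragraph{Remark (connections to the max-min order):} The linear term is correct for the order used by \citet{ADE}. By \eqref{eq:payoff}, $L\le\inf_{q\in\Qc}\ell(\cdot,q)\le L+\eps$ on $\Fc$. If $\hat f\in\Fc$, a maximizer $f\in\Fc$ of the middle expression therefore has $\KL{\hat p}{p_f}\le L(\hat f)-L(f)\le\eps$.

\subsection{Mixtures of dual samplers}

Let $\Qc_m$ be the set of mixtures of at most $m$ members of $\Qc$, with arbitrary weights. The \emph{joint estimator} is
\begin{equation}\label{eq:joint}
\tilde f=f_{\tilde q},\qquad \tilde q\in\operatorname*{argmin}_{q\in\Qc_m}J(q).
\end{equation}
This is DDE with a sampler that first draws a component and then samples from it. The $KL$ term in $J$ is that of the mixture. For $m=1$ we recover the original estimator. We consider exact global minimizers, so the lower bounds below are not caused by a failure of optimization.

\section{A Cascade Algorithm}\label{sec:alg}

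Components can also be fitted one at a time. An \emph{$\eps$-oracle} receives $f\in\Fc$ and returns a density $q$ with $\KL{q}{p_f}\le\eps$. Every admissible family provides one. A \emph{sequential procedure} sees the data, makes $m$ adaptive queries, and outputs a mixture $q$ of the answers together with its critic $f_q$. We place no limit on its other computations.

\begin{algorithm}[h]
\caption{Cascade of dual samplers, with ratios $\lambda_1,\dots,\lambda_{m-1}\in(0,1/2]$}\label{alg:cascade}
\begin{algorithmic}[1]
\STATE Set $a_1=1$ and $h_1=0$.
\FOR{$j=1,\dots,m$}
\STATE Query $\hat f+h_j$, receive $q_j$, and set $d_j=\mu(q_j)-\mu(p_{\hat f+h_j})$.
\STATE If $j<m$, set $a_{j+1}=\lambda_ja_j$, $t_j=C_1\eps/\lambda_j^2$, and
\[
h_{j+1}=\operatorname*{argmin}_{h\in\Hc}\ \KL{\hat p}{p_{\hat f+h}}+\frac{t_j}{2}\|h\|^2+\frac{\ip{d_j}{h}}{\lambda_j}.
\]
\ENDFOR
\STATE Output $q=\sum_ja_jq_j/\sum_ja_j$ and $f_q$.
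\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:cascade}, $C_1$ is a large constant. We show in Lemma~\ref{lem:cascade} that all queries lie in $\Fc$ when $\|\hat f\|\le4$; otherwise the output may be arbitrary. Component $j+1$ aims at a tilt of $\hat p$ that opposes the error $d_j$ of component $j$. The tilt is magnified by $1/\lambda_j$, so the new component can have a smaller weight, and its own error matters less. A magnified tilt stays in $\Fc$ only along eigenvectors with large eigenvalues, and the penalty $t_j$ restricts it to those. The error that remains lies along the other eigenvectors, where it has little effect on the loss.

\paragraph{Remark (connections to iterative refinement):} Magnifying a residual and solving again with an inexact solver is the idea of iterative refinement \citep{Wil63}. Combining corrections with smoothing at doubly exponential scales is familiar from the Nash--Moser method \citep{Moser61}. Here the corrections must be probability distributions with positive weights.

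\section{Theoretical Analysis}\label{sec:theory}

We first give the rate of the joint estimator and then that of sequential procedures.

\subsection{Statistical rate of joint optimization}

Define
\[
\sigma=\frac{\sqrt{\min\{K,m\}}}{m},\qquad
\rj=\begin{cases}\eps^{1/3},&m=1,\\ \eps+\min\{\sqrt\eps,\sigma\},&m\ge2.\end{cases}
\]

\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{as:upper} hold, let $\Qc$ be $(\eps,K)$-admissible, and let $\eta\ge\rj$. With probability at least $1-C/(n\eta^{1+1/r})$, every solution of \eqref{eq:joint} satisfies $D(\tilde f)\lesssim\eta$. In particular, $\eta=C'\alpha_n+\rj$ with a large constant $C'$ gives
\[
D(\tilde f)\lesssim n^{-r/(r+1)}+\rj
\]
with probability at least $0.99$.
\end{theorem}

\begin{theorem}[Lower bound]\label{thm:lower}
Under Assumptions~\ref{as:upper} and~\ref{as:lower} there are constants $c,\eps_0,K_0>0$ with the following property. Let $m,n\ge1$, $\eps\le\eps_0$, $K_0\le K\le\infty$ and $\eta_0>0$. There is a finite $(\eps,K)$-admissible family, independent of the data, such that for every measurable rule that selects $\eta\ge\eta_0$ and a solution of \eqref{eq:joint} from the data, some $f^*$ with $\|f^*\|\le1$ has
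\[
D(\tilde f)\ge c\,\big(n^{-r/(r+1)}+\rj\big)
\]
with probability at least $1/4$.
\end{theorem}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. The constant $c$ does not depend on $\eta_0$, so cross-validation over a finite grid does not avoid the lower bound. The exponents in $\rj$ do not depend on $r$, so a smoother kernel does not avoid it either. To keep the minimax rate $\alpha_n$ in the worst case, a single sampler needs accuracy $\eps\lesssim\alpha_n^3$, and any fixed number $m\ge2$ of samplers needs $\eps\lesssim\alpha_n^2$.

The plateau at $\sqrt\eps$ arises because the optimizer can spend all $m$ components on lowering the $KL$ term, leaving none to correct the mean embedding. Our hard family contains groups of $m$ rough densities that become smooth only when the whole group is mixed. Omitting one member costs about $\sigma^2$ in the objective. The upper bound shows that no family is worse: under the conditions of Theorem~\ref{thm:upper} with $\eta\ge\sigma$ and $m\ge8$, one component of an optimal mixture can always be freed at cost $O(\sigma^2)$.

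\subsection{Convergence of the cascade}

Define $\rc=\eps^{1-(2/3)^m}$. The exponents for $m=1,2,3$ are $1/3$, $5/9$ and $19/27$.

\begin{theorem}[Rate of the cascade]\label{thm:cascade}
Let Assumption~\ref{as:upper} hold and $\eta\ge\rc$. Run Algorithm~\ref{alg:cascade} with any $\eps$-oracle and $\lambda_j=\frac12\sqrt{b_j}$, where $b_j=\eps^{(2/3)^{m-j}}$. With probability at least $1-C/(n\eta^{1+1/r})$,
\[
D(f_q)+\KL{q}{p^*}\lesssim\eta\qquad\text{and}\qquad \KL{q}{p_{f_q}}\lesssim\rc .
\]
If $m\ge\log_{3/2}\log(1/\eps)$, then $\rc\le e\eps$.
\end{theorem}

\begin{theorem}[Optimality among sequential procedures]\label{thm:oracle}
Under Assumptions~\ref{as:upper} and~\ref{as:lower} there are constants $c,C,\eps_0>0$ with the following property. Let $\eps\le\eps_0$ and $\rc\ge C(\eps+\alpha_n)$. There are $f^*$ with $\|f^*\|\le1$ and an $\eps$-oracle, which may depend on the data and on earlier queries, such that the following holds with probability at least $0.9$. For every sequence of $m$ queries, every mixture $q$ of the answers and every $\eta>0$,
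\[
D(f_q)\ge c\,\rc .
\]
The answers of the oracle are bounded by a constant.
\end{theorem}

The proofs are in Appendices~\ref{app:cascade} and~\ref{app:oracle}. Suppose that $\alpha_n\le\eps$. By Theorem~\ref{thm:cascade}, every admissible family has a mixture of $O(\log\log(1/\eps))$ members whose critic has error $O(\eps)$ and whose duality gap is $O(\eps)$. By Theorem~\ref{thm:lower}, exact minimization of $J$ over mixtures of that size can return a critic with error of order $\sqrt\eps$. The loss is thus caused by how $J$ ranks the available mixtures.

\section{Conclusion}

We determined how the accuracy of the dual sampler enters the error of min-max estimation for well-specified kernel exponential families of Sobolev type. Restoring the linear term takes polynomially many components under joint optimization, and doubly logarithmically many under sequential fitting. The lower bounds are worst-case statements, and a particular architecture may do better. Theorem~\ref{thm:oracle} concerns black-box fits. We leave open whether every admissible family has a mixture of boundedly many members whose critic has error $O(\alpha_n+\eps)$.

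\appendix
\begin{center}{\huge Appendix}\end{center}

\section{Proof Details}

\subsection{Basic estimates}

We use $\|h\|_\infty\le\|h\|$ and $V(h)\le\|h\|^2$ throughout. For $t>0$ let $\|h\|_t^2=V(h)+t\|h\|^2$, with dual norm $\|d\|_{-t}=\|(\Sigma+t)^{-1/2}d\|$. Put $\xi=\mu_\Dc-\mu(p^*)$. Pinsker's inequality, the Donsker--Varadhan inequality for bounded $T$, and the definition of $p_f$ give, respectively,
\begin{align}
\|\mu(q)-\mu(p)\|^2&\le2\KL{q}{p},\label{eq:pinsker}\\
\KL{q}{p}&\ge\EE_q[T]-\log\EE_p[e^T],\label{eq:dv}\\
\KL{q}{p_{f+h}}&=\KL{q}{p_f}+\KL{p_f}{p_{f+h}}-\ip{h}{\mu(q)-\mu(p_f)}.\label{eq:three}
\end{align}
Call a density \emph{regular} if it lies between two positive constants. Since $e^{-2\|f\|}\le p_f\le e^{2\|f\|}$, the density $p_f$ is regular when $\|f\|\lesssim1$. Between regular densities, the $KL$, $\chi^2$, squared Hellinger and squared $L^2(P_0)$ distances are comparable.

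\begin{lemma}\label{lem:basic}
Let $\|f\|,\|f'\|\lesssim1$ and let $p,p'$ be regular.
\begin{itemize}
\item[\bf i)] $\KL{p_f}{p_{f'}}\asymp V(f-f')$.
\item[\bf ii)] If $\KL{q}{p_f}\le\eps\le t$, then $\|\mu(q)-\mu(p_f)\|_{-t}\lesssim\sqrt\eps$.
\item[\bf iii)] For every density $q$, $\KL{q}{p'}\le2\KL{q}{p}+\chi^2(p\|p')$.
\item[\bf iv)] For every $h\in\Hc$, $\KL{p'}{p_h}\lesssim\KL{p}{p_h}+\EE_0(p-p')^2$.
\item[\bf v)] Let $h$ minimize $\Phi(h)=\KL{p_f}{p_{f+h}}+\frac t2\|h\|^2-\ip{d}{h}$. Then $\mu(p_{f+h})-\mu(p_f)=d-th$. If $\|d\|_{-t}\le c\sqrt t$ for a small constant $c$, then $\|h\|\le1$ and $\|h\|_t\lesssim\|d\|_{-t}$.
\end{itemize}
\end{lemma}
\begin{proof}
i) By Taylor's formula, $\KL{p_f}{p_{f'}}=\int_0^1(1-s)\operatorname{Var}_{p_{f+s(f'-f)}}(f'-f)\,ds$. Variances under regular densities are comparable to $V$.

ii) If $\|h\|_t=\sqrt\eps$, then $\|h\|\le1$ and $V(h)\le\eps$. The left side of \eqref{eq:three} is nonnegative, so i) gives $\ip{h}{\mu(q)-\mu(p_f)}\lesssim\eps$.

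iii) Write $\KL{q}{p'}=\KL{q}{p}+\EE_q\log(p/p')$ and apply \eqref{eq:dv} with $T=\log(p/p')$.

iv) Let $\psi(x)=e^x-1-x$, so that $\KL{p}{p_h}=\EE_p\psi(\log(p_h/p))$. For bounded $z$ we have $\psi(x+z)\lesssim\psi(x)+z^2$. Indeed, $\psi(x)\asymp x^2$ on bounded sets, and $\psi(x+z)\lesssim e^x+|x|\asymp\psi(x)$ for $|x|\ge1$. Take $x=\log(p_h/p)$ and $z=\log(p/p')$, and use $p'\lesssim p$.

v) The function $\Phi$ is smooth and strongly convex, and the identity is its stationarity condition. Let $g=h/\max\{1,\|h\|\}$. By convexity $\Phi(g)\le\Phi(0)=0$, so i) gives $\|g\|_t^2\lesssim\|d\|_{-t}\|g\|_t$. Hence $\sqrt t\|g\|\le\|g\|_t\lesssim\|d\|_{-t}$. For small $c$ this forces $\|g\|<1$, so $g=h$.
\end{proof}

The next lemma is a finite-sample form of the rate of \citet{GuQiu93}.

\begin{lemma}\label{lem:mle}
With probability at least $1-C/(n\eta^{1+1/r})$, we have $\|\hat f\|\le4$ and $V(\hat f-f^*)\lesssim\eta$.
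\end{lemma}
\begin{proof}
Since $p^*$ is regular, $\EE\|\xi\|_{-\eta}^2\lesssim n^{-1}\sum_l\zeta_l/(\zeta_l+\eta)\lesssim n^{-1}\eta^{-1/r}$. By Markov's inequality we may assume $\|\xi\|_{-\eta}\le c'\sqrt\eta$ with a small constant $c'$. Let $g$ lie on the segment from $0$ to $\hat f-f^*$, with $\|g\|\le3$. Concavity gives $L(f^*+g)\ge L(f^*)$, and so by Lemma~\ref{lem:basic}~i),
\[
cV(g)+\frac\eta2\|g\|^2\le\eta\|g\|+c'\sqrt\eta\,\|g\|_\eta .
\]
If $\|g\|=3$, then $\eta\|g\|=\eta\|g\|^2/3$, and we get $3\sqrt\eta\le\|g\|_\eta\lesssim c'\sqrt\eta$. This is false for small $c'$. Hence $\|\hat f-f^*\|<3$, and the display with $g=\hat f-f^*$ gives $\|g\|_\eta^2\lesssim\eta$.
\end{proof}

On the event of Lemma~\ref{lem:mle}, Lemma~\ref{lem:basic}~i) shows that
\begin{equation}\label{eq:suffices}
\|f-\hat f\|_\eta^2\lesssim\eta\quad\Longrightarrow\quad D(f)\lesssim\eta .
\end{equation}
We work on this event in the next two subsections.

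\subsection{Proof of Theorem~\ref{thm:cascade}}\label{app:cascade}

\begin{lemma}\label{lem:cascade}
For any ratios $\lambda_j\in(0,1/2]$, all queries of Algorithm~\ref{alg:cascade} lie in $\Fc$. Its output satisfies $\KL{q}{\hat p}\lesssim\eps$, and $d=\mu(q)-\mu(\hat p)$ satisfies
\[
\|d\|\lesssim a_m\sqrt\eps+\eps\sum_{j<m}\frac{a_j}{\lambda_j},\qquad
\sqrt{V(d)}\lesssim a_m\sqrt\eps+\eps^{3/2}\sum_{j<m}\frac{a_j}{\lambda_j^2}.
\]
\end{lemma}
\begin{proof}
Suppose that $\|h_j\|\le1$, so that $\hat f+h_j\in\Fc$. Since $t_j\ge\eps$, Lemma~\ref{lem:basic}~ii) gives $\|d_j/\lambda_j\|_{-t_j}\lesssim\sqrt\eps/\lambda_j=\sqrt{t_j/C_1}$. For large $C_1$, Lemma~\ref{lem:basic}~v) yields
\[
\|h_{j+1}\|\le1,\qquad V(h_{j+1})\lesssim\frac{\eps}{\lambda_j^2},\qquad \mu(p_{\hat f+h_{j+1}})-\mu(\hat p)=-\frac{d_j}{\lambda_j}-t_jh_{j+1}.
\]
By induction these hold for all $j<m$. Since $a_{j+1}/\lambda_j=a_j$, the errors $d_j$ telescope:
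\[
\sum_{j\le m}a_j\big(\mu(q_j)-\mu(\hat p)\big)=a_md_m-C_1\eps\sum_{j<m}\frac{a_j}{\lambda_j}h_{j+1}.
\]
The two bounds on $d$ follow from $1\le\sum_ja_j\le2$ and $\|d_m\|^2\le2\eps$.

Let $p=\sum_ja_jp_{\hat f+h_j}/\sum_ja_j$. Joint convexity of $KL$ gives $\KL{q}{p}\le\eps$. The triangle inequality in $L^2$ gives $\sqrt{\chi^2(p\|\hat p)}\lesssim\sum_{j<m}a_{j+1}\sqrt\eps/\lambda_j\le2\sqrt\eps$. Now apply Lemma~\ref{lem:basic}~iii).
\end{proof}

With the ratios of Theorem~\ref{thm:cascade} we have $b_{j+1}=b_j^{3/2}$, $b_m=\eps$, $a_j=2^{1-j}b_j/b_1$, and $\rho:=\rc=\eps b_1^{-2/3}$. Therefore
\[
a_m\sqrt\eps\le\rho^{3/2},\qquad \eps\sum_{j<m}\frac{a_j}{\lambda_j}\lesssim\frac{\eps}{\sqrt{b_1}}\le\rho,\qquad \eps^{3/2}\sum_{j<m}\frac{a_j}{\lambda_j^2}\lesssim\frac{\eps^{3/2}}{b_1}=\rho^{3/2}.
\]
By \eqref{eq:excess} and $\eta\ge\rho$, we get $\|f_q-\hat f\|\lesssim1$ and $V(f_q-\hat f)\lesssim\rho^3/\eta^2\le\rho$. So \eqref{eq:suffices} bounds $D(f_q)$. Lemma~\ref{lem:basic}~iii) with $p=\hat p$ gives $\KL{q}{p^*}\lesssim\eps+\eta$ and $\KL{q}{p_{f_q}}\lesssim\eps+\rho$. Since $\eps\le\rho\le\eta$, the theorem follows. \qed

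\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For large $m$ the proof removes one component of the optimal mixture and inserts another. The first lemma is a quantitative version of Carath\'eodory's elimination step.

\begin{lemma}[Removing a component]\label{lem:remove}
Let $m\ge8$ and let $q$ minimize $J$ over $\Qc_m$. There is $q^-\in\Qc_{m-1}$ with
\[
J(q^-)-J(q)\lesssim\sigma^2\Big(1+\frac1{m\eta}\Big),\qquad \|\mu(q^-)-\mu(q)\|^2\lesssim\frac{\sigma^2}{m}.
\]
\end{lemma}
\begin{proof}
Write $q=\sum_{i\le m}w_iq_i$. If some $w_i=0$, take $q^-=q$. Otherwise let $I=\{i:w_i\le2/m\}$, so that $|I|\ge m/2$. For $z\in\mathbb R^I$ put
\[
u_z=\sum_{i\in I}z_iw_iq_i,\qquad G(z)=\int_{\{q>0\}}\frac{u_z^2}{q}\,dP_0 .
\]
The trace of the quadratic form $G$ is $\sum_{i\in I}\int(w_iq_i)^2/q\,dP_0$. It is at most $1$ because $w_iq_i\le q$. It is at most $2K/m$ because $w_iq_i\le2K/m$ and $\sum_iw_iq_i/q\le1$. So the trace is at most $2m\sigma^2$. The operator $S=\EE_q[k(x,\cdot)\otimes k(x,\cdot)]$ has trace at most $1$.

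Let $s=\lfloor m/8\rfloor$. Let $U$ be the space of $z\in\mathbb R^I$ such that $\EE_0u_z=0$, $z$ is orthogonal to the top $s$ eigenvectors of $G$, and $\mu(u_z)$ is orthogonal to the top $s$ eigenvectors of $S$. Its dimension is at least $|I|-3m/8\ge|I|/4$. For $z\in U$, the trace bounds and $s+1>m/8$ give
\[
G(z)\le16\sigma^2|z|_2^2,\qquad \|\mu(u_z)\|^2\le\frac8mG(z).
\]
For the second bound, put $g=\mu(u_z)$ and use $\|g\|^2=\EE_0[gu_z]\le\ip{g}{Sg}^{1/2}G(z)^{1/2}$.

The orthogonal projection $P$ onto $U$ has a diagonal entry $P_{ii}\ge1/4$. Its $i$th column has squared Euclidean norm $P_{ii}$ and maximum norm at least $P_{ii}$. Rescaling this column, with a suitable sign, gives $z\in U$ with $|z|_\infty=1$, $\min_jz_j=-1$ and $|z|_2^2\le4$. Put $u=u_z$. Then $q^-=q+u\in\Qc_{m-1}$ and $q-u\in\Qc_m$. Since $J(q-u)\ge J(q)$,
\begin{align*}
J(q^-)-J(q)&\le J(q+u)+J(q-u)-2J(q)\\
&=\KL{q+u}{q}+\KL{q-u}{q}+\frac{\|\mu(u)\|^2}{\eta}\le2G(z)+\frac{8G(z)}{m\eta}.
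\end{align*}
Finally, $G(z)\le64\sigma^2$.
\end{proof}

The second lemma is a step of entropic fictitious play \citep{Chen22,Nit23}, damped so that the query stays in $\Fc$.

\begin{lemma}[Inserting a component]\label{lem:insert}
Let $\eta\le1/2$ and $J(q)<\infty$. Put $h=f_q-\hat f$, $\theta=1/\max\{4,\|h\|\}$ and $b=\KL{\hat p}{p_{\hat f+\theta h}}$. There is $q'\in\Qc$ with
\[
E\big((1-\eta)q+\eta q'\big)\le(1-\eta)E(q)-2\eta b+\eta\eps/\theta .
\]
\end{lemma}
\begin{proof}
Since $\hat f+\theta h\in\Fc$, some $q'\in\Qc$ has $\KL{q'}{p_{\hat f+\theta h}}\le\eps$. Put $b'=\KL{q'}{\hat p}$ and $d'=\mu(q')-\mu(\hat p)$. By \eqref{eq:three}, $\theta\ip{h}{d'}\ge b'+b-\eps$. By \eqref{eq:pinsker}, $\|d'\|^2\le2b'$. The critic of the new mixture is $\hat f+(1-\eta)h-d'$. Using \eqref{eq:excess} and convexity of $KL$,
\begin{align*}
E\big((1-\eta)q+\eta q'\big)&\le(1-\eta)\KL{q}{\hat p}+\eta b'+\frac\eta2\|(1-\eta)h-d'\|^2\\
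&\le(1-\eta)E(q)+2\eta b'-\frac{\eta(1-\eta)}{\theta}(b'+b-\eps).
\end{align*}
The claim follows from $(1-\eta)/\theta\ge2$.
\end{proof}

We now prove the theorem. If $\eta\ge1/8$, then $\|\tilde f\|\le2/\eta\le16$ and $D(\tilde f)\lesssim1\lesssim\eta$. Let $\eta<1/8$. By \eqref{eq:suffices} it is enough to show $\|\tilde f-\hat f\|_\eta^2\lesssim\eta$. By \eqref{eq:excess}, this holds whenever some $q\in\Qc_m$ has $E(q)\lesssim\eta^2$. There are three cases.

\emph{Case 1: $m=1$ and $\eta\ge\eps^{1/3}$.} Take $q\in\Qc$ with $\KL{q}{\hat p}\le\eps$. By \eqref{eq:pinsker}, $E(q)\le\eps+\eps/\eta\le2\eta^2$.

\emph{Case 2: $m\ge2$ and $\eta\ge\sqrt\eps$.} Apply Lemma~\ref{lem:cascade} with two components and $\lambda_1=\eps^{1/4}/2$. It gives $q\in\Qc_2$ with $\|d\|\lesssim\eps^{3/4}$, so $E(q)\lesssim\eps+\eps^{3/2}/\eta\lesssim\eta^2$.

\emph{Case 3: $m\ge2$ and $\eta\ge\eps+\sigma$.} Here $1/m\le\sigma\le\eta<1/8$. Lemma~\ref{lem:remove} gives $q^-\in\Qc_{m-1}$ with
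\[
E(q^-)\le E(\tilde q)+C\eta^2,\qquad \|f_{q^-}-\tilde f\|^2\lesssim\frac{\sigma^2}{m\eta^2}\le\eta .
\]
Apply Lemma~\ref{lem:insert} to $q^-$. The new mixture lies in $\Qc_m$, so its value of $E$ is at least $E(q^-)-C\eta^2$. Rearranging and using $\eps\le\eta$ gives, for $h=f_{q^-}-\hat f$,
\[
\frac\eta2\|h\|^2+2b\le E(q^-)+2b\le C\eta+\eta(4+\|h\|).
\]
Hence $\|h\|\lesssim1$ and $\theta\gtrsim1$. Lemma~\ref{lem:basic}~i) then gives $V(h)\lesssim b\lesssim\eta$. Together with the bound on $f_{q^-}-\tilde f$, this proves $\|\tilde f-\hat f\|_\eta^2\lesssim\eta$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Both assumptions are in force from now on. Let $\Hc_N=\operatorname{span}\{e_l:N\le l<2N\}$. The following lemma needs no bound on $\|f\|$.

\begin{lemma}\label{lem:loss}
For every unit vector $v\in\Hc_N$ and every $f\in\Hc$, $D(f)\gtrsim N^{-r}\min\{1,\ip{f-f^*}{v}^2\}$.
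\end{lemma}
\begin{proof}
Let $u\in\Hc_N$ solve $\Sigma u=N^{-r}v$. Then $\|u\|\lesssim1$ and $V(u)\lesssim N^{-r}$. For $|s|\le c$, the function $q=p^*+s(u-\EE_0u)$ is a density with $\mu(q)-\mu(p^*)=sN^{-r}v$ and $\KL{q}{p^*}\lesssim s^2N^{-r}$. By \eqref{eq:three}, $\KL{p^*}{p_f}\ge N^{-r}(s\ip{f-f^*}{v}-Cs^2)$. Optimize over $|s|\le c$.
\end{proof}

By Assumption~\ref{as:lower} and the exponential series, $M=\sup_{f\in\Fc}\|p_f\|+1+\|1\|$ is finite. Put $\beta=e^{-2R}/2$, $K_0=8M$ and
\[
\Bc=\{g\in\Hc:\ \EE_0g=1,\ g\ge\beta,\ \|g\|\le M\}.
\]
This is a convex set of regular densities. It contains $p_f+s(v-\EE_0v)$ whenever $f\in\Fc$, $\|v\|\le1$ and $|s|\le\beta/2$. Every density $g\in\Hc$ satisfies $\mu(g)-\mu(p_0)=\Sigma g$.

\paragraph{The target at level $\rho$.} Let $\rho\ge\alpha_n$ be small, and let $c_1$ be a small constant. Take the first $l$ with $\zeta_l\le c_1\rho$, so that $\zeta_l\asymp c_1\rho$, and set $f^*=e_l$. We have $\EE\ip{\xi}{e_l}^2\lesssim\zeta_l/n$, $\EE\ip{\xi}{e_1}^2\le1/n$ and $|\phi(p^*)|\lesssim\sqrt{\zeta_l}$. Also $n\rho\ge\rho^{-1/r}$. So if $c_1$, and then $\rho$, is small enough, Chebyshev's inequality shows that with probability at least $0.9$,
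\begin{equation}\label{eq:noise}
|\ip{\xi}{e_l}|\le\zeta_l,\qquad |\phi_\Dc|\le\zeta_1\sqrt\rho/4 .
\end{equation}
On this event a large penalty cannot recover $f^*$:
\begin{equation}\label{eq:bias}
\eta\ge\rho\ \text{ and }\ \|\mu(q)-\mu(g)\|\le\zeta_l\text{ for some }g\in\Bc\quad\Longrightarrow\quad D(f_q)\gtrsim\rho .
\end{equation}
Indeed, $\mu_\Dc-\mu(g)=\xi+\Sigma(p^*-g)$. So $\ip{f_q}{e_l}\le(2M+2)\zeta_l/\rho\le1/2$, and Lemma~\ref{lem:loss} applies.

\medskip
The main construction shows that an admissible family can add a prescribed small penalty $\Pi(\phi(g))$ to the objective.

\begin{lemma}[Realizing a penalty]\label{lem:realize}
There is a constant $c_2>0$ with the following property. Let $K\ge K_0$ and let $\Pi:\mathbb R\to[0,1/2]$ be $1$-Lipschitz. If $m=1$, assume that $\Pi$ vanishes on a shifted lattice of spacing at most $c_2\sqrt\eps$. If $m\ge2$, assume that $\Pi\le c_2\min\{\eps,\sigma^2\}$. Put $\Psi(g)=\KL{g}{p_0}+\Pi(\phi(g))$. For each $\delta>0$ there is a finite $(\eps,K)$-admissible family $\Qc$ such that:
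\begin{itemize}
\item[\bf a)] for each $q\in\Qc_m$, some $g\in\Bc$ has $\|\mu(q)-\mu(g)\|\le\delta$ and $\KL{q}{p_0}\ge\Psi(g)-\delta$;
\item[\bf b)] for each $g\in\Bc$, some $q\in\Qc_m$ has $\|\mu(q)-\mu(g)\|\le\delta$ and $\KL{q}{p_0}\le\Psi(g)+\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Discretization.} Let $\delta'>0$ be small. Partition $\Omega$ into finitely many cells on which $k(x,\cdot)$ varies by at most $\delta'$ in $\Hc$, and discard the null cells. Let $\bar q$ denote the cell average of $q$. Then
\[
\|\mu(q)-\mu(\bar q)\|\le\delta',\qquad \KL{q}{p_0}=\KL{\bar q}{p_0}+\KL{q}{\bar q},
\]
and $|g-\bar g|\le M\delta'$ for $g\in\Bc$. Let $\Gc\subset\{\bar g:g\in\Bc\}$ be a finite $\delta'$-net in the supremum norm. Each member of $\Bc$ is within $O(\delta')$ of $\Gc$, and each member of $\operatorname{conv}\Gc$ is within $O(\delta')$ of $\Bc$. On densities with values in $[\beta,M]$, both $\mu$ and $\Psi$ are Lipschitz in this norm. It therefore suffices to construct an admissible $\Qc$ such that
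\begin{equation}\label{eq:goal}
\bar q\in\operatorname{conv}\Gc\quad\text{and}\quad\KL{q}{\bar q}\ge\Pi(\phi(\bar q))\qquad\text{for all }q\in\Qc_m,
\end{equation}
and such that each $g\in\Gc$ equals $\bar q$ for some $q\in\Qc_m$ with equality in \eqref{eq:goal}.

Since $P_0$ is nonatomic, we can subdivide the cells to define any finite collection of finitely valued random variables on $(\Omega,P_0)$, independent of the cell. Let $y$ be such a uniform sign. For $g\in\Gc$ choose $a_g\in[0,1]$ with $\KL{1+a_gy}{p_0}=\Pi(\phi(g))$. This is possible since $\Pi\le1/2<\log2$.

\emph{One component.} For $m=1$ let $\Qc=\{g(1+a_gy):g\in\Gc\}$. Then \eqref{eq:goal} holds with equality, and the densities are at most $2M$. Given $f\in\Fc$, choose $|s|\le c_2\sqrt\eps/\zeta_1$ such that $g'=p_f+s(e_1-\EE_0e_1)\in\Bc$ has $\Pi(\phi(g'))=0$. Take $g\in\Gc$ within $O(\delta')$ of $g'$. By Pinsker's inequality, $a_g^2\le2\Pi(\phi(g))\lesssim\delta'$. Hence $\chi^2(g(1+a_gy)\|p_f)\lesssim c_2^2\eps+\delta'$. For small $c_2$ and $\delta'$ the family is admissible.

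\emph{Several components.} For $m\ge2$ put $s=\max\{1,\lceil2Mm/K\rceil\}$, so that $s\le m/2$. For each $g\in\Gc$ let $S_g$ be a uniform $s$-element subset of $\{1,\dots,m\}$. Take these subsets, $y$ and the cell to be mutually independent. Put
\[
\kappa_{g,i}=\frac ms\mathbf 1\{i\in S_g\},\qquad v=\frac ms-1 .
\]
Each $\kappa_{g,i}$ has mean $1$ and variance $v$. Since $\sum_i\kappa_{g,i}=m$, distinct $\kappa_{g,i}$ and $\kappa_{g,j}$ have covariance $-v/(m-1)$. Also $v\ge1$ and $v\gtrsim\min\{K,m\}$. Let $\Qc$ consist of the densities
\[
q_{g,0}=g\,(1+\tfrac12\sqrt\eps\,y),\qquad q_{g,i}=g\,(1+a_gy)\,\kappa_{g,i}\quad(1\le i\le m),\qquad g\in\Gc .
\]
They are at most $2Mm/s\le K$. If $g$ is within $O(\delta')$ of $p_f$, then $\KL{q_{g,0}}{p_f}\le\eps/4+O(\delta')$. So $\Qc$ is admissible. Each $q_{g,i}$ has cell average $g$, which gives the first part of \eqref{eq:goal}.

Let $q\in\Qc_m$ have weights $w_{g,i}$. Suppose first that it uses all of $q_{g,1},\dots,q_{g,m}$ for some $g$. Then it uses nothing else, $\bar q=g$, and by independence
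\[
\KL{q}{g}=\Pi(\phi(g))+\KL{\textstyle\sum_iw_{g,i}\kappa_{g,i}}{p_0}.
\]
This gives \eqref{eq:goal}, with equality for uniform weights.

For all other $q$ we show that $\KL{q}{\bar q}\gtrsim\min\{\eps,\sigma^2\}$, which gives \eqref{eq:goal} for small $c_2$. If $T$ is independent of the cell, $\EE_0T=0$ and $\lambda T\le1$, then \eqref{eq:dv} and the inequality $e^x\le1+x+x^2$ for $x\le1$ give
\begin{equation}\label{eq:test}
\KL{q}{\bar q}\ge\lambda\EE_q[T]-\lambda^2\EE_0[T^2].
\end{equation}
Put $W_g=\sum_{i\ge1}w_{g,i}$ and $W=\sum_gW_g$. There are three cases.
\begin{itemize}
\item[\bf i)] $W\le1/2$. Then $\EE_q[y]\ge\sqrt\eps/4$, while $\EE_{\bar q}[y]=0$. Pinsker's inequality gives $\KL{q}{\bar q}\ge\eps/32$.
\item[\bf ii)] Some $W_g\ge1/4$. Choose $i\ge1$ with $w_{g,i}=0$ and put $T=1-\kappa_{g,i}\le1$. Then $\EE_q[T]=W_gv/(m-1)$ and $\EE_0[T^2]=v$. With $\lambda=W_g/(2(m-1))$, \eqref{eq:test} gives $\KL{q}{\bar q}\ge v/(64m^2)\gtrsim\sigma^2$.
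\item[\bf iii)] $W>1/2$ and all $W_g<1/4$. Put $T=\sum_g\sum_{i\ge1}w_{g,i}(\kappa_{g,i}-1)\le v$. At most $m$ weights are nonzero, so
\[
\EE_q[T]=\EE_0[T^2]=\frac{vm}{m-1}\Big(\sum_g\sum_{i\ge1}w_{g,i}^2-\frac1m\sum_gW_g^2\Big)\ge\frac vm\Big(W^2-\frac W4\Big)\ge\frac{v}{8m}.
\]
With $\lambda=1/(2v)\le1/2$, \eqref{eq:test} gives $\KL{q}{\bar q}\ge1/(32m)\ge\sigma^2/32$.\qedhere
\end{itemize}
\end{proof}

We now prove Theorem~\ref{thm:lower}. Put $\rho=\eps^{1/3}$ if $m=1$, and $\rho=\min\{\sqrt\eps,\sigma\}$ otherwise. It suffices to prove a lower bound of the order of the largest of $\alpha_n$, $\eps$ and $\rho$.

\paragraph{Case 1: $\alpha_n$ is largest.} This is the classical minimax bound. It holds for every estimator, so any finite admissible family will do, such as that of Lemma~\ref{lem:realize} with $\Pi=0$. Let $N=32\lceil n^{1/(r+1)}\rceil$. The Varshamov--Gilbert lemma gives $2^{N/8}$ vectors $\omega\in\{0,1\}^N$ with pairwise Hamming distances at least $N/8$ \citep{Tsy09}. Put $f_\omega=cN^{-1/2}\sum_{i=1}^N\omega_ie_{N+i-1}$. By Lemma~\ref{lem:basic}~i), the pairwise $KL$ and squared Hellinger distances of the $p_{f_\omega}$ are of order $c^2N^{-r}$. By Fano's inequality, every test among them errs with average probability at least $1-(Cc^2nN^{-r}+\log2)/(\frac N8\log2)$, which exceeds $1/2$ for small $c$. Since $D$ dominates the squared Hellinger distance, for some $\omega$ we have $D(\tilde f)\gtrsim N^{-r}\asymp\alpha_n$ with probability at least $1/2$.

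\paragraph{Case 2: $\eps$ is largest.} Use the target $f^*=e_l$ at level $\eps$. Let $\Qc$ consist of the functions $p_f+3M(e_l-\EE_0e_l)$, where $f$ ranges over a fine finite net of $\Fc$ in the supremum norm. Such nets exist because $\{k(x,\cdot):x\in\Omega\}$ is compact in $\Hc$. For the same reason $\|e_l\|_\infty\to0$ as $l\to\infty$. So for small $\eps_0$ these functions are densities bounded by $K_0$. Each $p_f$ with $f\in\Fc$ is approximated within $O(\zeta_l)$ in $\chi^2$, so $\Qc$ is admissible for small $c_1$.

Every mixture $q$ has $\ip{e_l}{\mu(q)-\mu(p_0)}\ge2M\zeta_l$. On the event \eqref{eq:noise}, $\ip{e_l}{\mu_\Dc-\mu(p_0)}\le(M+1)\zeta_l\le2M\zeta_l$. Hence $\ip{f_q}{e_l}\le0$ for every $\eta$, and Lemma~\ref{lem:loss} gives $D(f_q)\gtrsim\eps$.

\paragraph{Case 3: $\rho$ is largest.} Use the target at level $\rho$. Put $g_\pm=1\pm\sqrt\rho\,(e_1-\EE_0e_1)\in\Bc$, so that $\phi(g_\pm)=\pm\zeta_1\sqrt\rho$. Since $\EE_0(g_\pm-p^*)^2\lesssim\rho$, Lemma~\ref{lem:basic}~iv) gives a constant $C_0$ such that
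\begin{equation}\label{eq:C0}
D(f)\le\rho\quad\Longrightarrow\quad\KL{g_\pm}{p_f}\le C_0\rho .
\end{equation}
We use a sawtooth penalty. Define
\[
\Lambda=\frac{4C_0+2}{\zeta_1},\qquad \tau=\frac{c_2\rho^{3/2}}{\Lambda},\qquad Z=z_0+\tau\mathbb Z,\qquad \Pi(x)=\Lambda\sqrt\rho\,\dist(x,Z).
\]
By averaging, choose a deterministic $z_0$ such that $\dist(\phi_\Dc,Z)\ge\tau/4$ with probability at least $1/2$. We work on the intersection of this event with \eqref{eq:noise}, which has probability at least $0.4$.

We have $\Pi\le c_2\rho^2$ and $\tau\le c_2\rho^{3/2}$, so Lemma~\ref{lem:realize} applies for small $\eps_0$. Let $\Qc$ be its family, with $\delta$ sufficiently small in terms of $\rho$ and $\eta_0$. Let $\tilde q$ be any minimizer, for any $\eta\ge\eta_0$, and let $g\in\Bc$ be given by a). If $\eta\ge\rho$, then \eqref{eq:bias} finishes the proof.

Let $\eta_0\le\eta<\rho$, and suppose that $D(\tilde f)\le c_3\rho$ for a small constant $c_3\le1$. We will find a mixture with a smaller objective than $\tilde q$. By Lemma~\ref{lem:loss} with $N=1$,
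\[
|\phi(\tilde q)-\phi_\Dc|=\eta\,|\ip{\tilde f}{e_1}|\lesssim\sqrt{c_3}\,\rho^{3/2}.
\]
For small $c_3$ and $\delta$ this gives $|\phi(g)-\phi_\Dc|\le\tau/8$. Hence $\dist(\phi(g),Z)\ge\tau/8$ and $|\phi(g)|\le\zeta_1\sqrt\rho/2$.

Choose the sign that points from $\phi(g)$ to a nearest point of $Z$, and put
\[
g'=(1-s)g+sg_\pm\in\Bc,\qquad s=\min\Big\{\frac{\eta_0}2,\ \frac{\tau}{16\sqrt\rho}\Big\}.
\]
This moves $\phi$ toward that point by at least $s\zeta_1\sqrt\rho/2$ and by at most $2s\sqrt\rho\le\tau/8$. Therefore
\begin{equation}\label{eq:gain}
\Pi(\phi(g'))\le\Pi(\phi(g))-(2C_0+1)s\rho .
\end{equation}
Next put $p=p_{f_g}$, where $f_g$ is the critic of $g$. Convexity of $KL$ and expansion of the square in $J$ give
\[
J(g')-J(g)\le s\KL{g_\pm}{p}-s\KL{g}{p}+\frac{s^2}{2\eta}\|\mu(g_\pm)-\mu(g)\|^2\le2s\KL{g_\pm}{p}.
\]
The last step uses $s\le\eta/2$ and the bound $\|\mu(g_\pm)-\mu(g)\|^2\le4\KL{g_\pm}{p}+4\KL{g}{p}$ from \eqref{eq:pinsker}. Since $\|f_g-\tilde f\|\le\delta/\eta_0$, \eqref{eq:C0} gives $\KL{g_\pm}{p}\le C_0\rho+2\delta/\eta_0$.

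Combining this with \eqref{eq:gain}, the quantity $J+\Pi\circ\phi$ is smaller at $g'$ than at $g$ by at least $s\rho-O(\delta/\eta_0)$. Let $q'\in\Qc_m$ be given by b) for $g'$. The quadratic term of $J$ is $(2/\eta_0)$-Lipschitz in the mean embedding, so a) and b) yield
\[
J(q')\le J(\tilde q)-s\rho+O(\delta/\eta_0).
\]
As $s$ does not depend on $\delta$, this contradicts the minimality of $\tilde q$ for small $\delta$. Hence $D(\tilde f)>c_3\rho$. \qed

\subsection{Proof of Theorem~\ref{thm:oracle}}\label{app:oracle}

We construct a resisting oracle in the manner of \citet{NemYud83}. Put $\rho=\rc=\eps b_1^{-2/3}$, where $b_1=\eps^{(2/3)^{m-1}}$. Use the target at level $\rho$ and work on the event \eqref{eq:noise}. For a small constant $\gamma$, fixed below, define
\[
Y=(m^r\eps)^{-(2/3)^{m-1}},\qquad t_j=\gamma^2\eps\,Y^{(3/2)^{j-1}},\qquad N_j=\lceil t_j^{-1/r}\rceil .
\]
The sequence $m^{r(2/3)^{m-1}}$ is bounded, so $Y\asymp1/b_1=(\rho/\eps)^{3/2}$. If the constant $C$ in the theorem is large enough, then $\gamma^2Y\ge1$. It follows that
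\[
\eps\le t_1\le\dots\le t_m=\gamma^2m^{-r},\qquad \frac{t_j}{t_{j+1}}=\gamma\sqrt{\frac{\eps}{t_j}} .
\]
For small $\gamma$ we have $N_j\ge m+2$. Also $N_j^{-r}\asymp t_j$, with constants independent of $\gamma$.

On receiving the $j$th query $f^{(j)}$, the oracle picks a unit vector $v_j\in\Hc_{N_j}$ orthogonal to the $j+1$ vectors
\[
f^*,\qquad \mu(p_{f^{(j)}})-\mu_\Dc,\qquad \mu(q_i)-\mu_\Dc\quad(i<j).
\]
It returns $q_j=p_{f^{(j)}}+c\sqrt{\eps/t_j}\,(v_j-\EE_0v_j)$. Since $V(v_j)\asymp t_j$ and $t_j\ge\eps$, a small constant $c$ ensures that $q_j\in\Bc$ and $\KL{q_j}{p_{f^{(j)}}}\le\eps$. All mixtures of the answers lie in $\Bc$, so \eqref{eq:bias} settles the case $\eta\ge\rho$.

Let $\eta<\rho$ and $q=\sum_iw_iq_i$, and put $W_j=\sum_{i\ge j}w_i$, with $W_{m+1}=0$. Consider
\[
\ip{v_j}{\mu(q_i)-\mu_\Dc}=\ip{\Sigma v_j}{q_i-p_{f^{(j)}}} .
\]
This quantity vanishes for $i<j$, is at least $c'\sqrt{\eps t_j}$ for $i=j$, and is at most $C't_j$ in absolute value for $i>j$. The constants $c'$ and $C'$ do not depend on $\gamma$. Hence
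\begin{equation}\label{eq:triangular}
\eta\,|\ip{f_q-f^*}{v_j}|\ge c'w_j\sqrt{\eps t_j}-C't_jW_{j+1}.
\end{equation}
Put $\tau_j=t_1/t_j$, and let $j\le m$ be the last index with $W_j\ge\tau_j$. It exists because $W_1=\tau_1=1$. Then $W_{j+1}\le\gamma\tau_j\sqrt{\eps/t_j}\le\gamma\tau_j$. If $\gamma\le\min\{1/2,c'/(4C')\}$, we get $w_j\ge\tau_j/2$, and the right side of \eqref{eq:triangular} is at least $c'\tau_j\sqrt{\eps t_j}/4$. Lemma~\ref{lem:loss} now gives
\[
D(f_q)\gtrsim\min\Big\{t_j,\ \frac{\eps\,\tau_j^2t_j^2}{\eta^2}\Big\}\ge\min\Big\{t_1,\ \frac{\eps\,t_1^2}{\rho^2}\Big\}.
\]
Finally, $t_1\asymp\eps/b_1\ge\rho$ and $\eps t_1^2\asymp\eps^3/b_1^2=\rho^3$. Hence $D(f_q)\gtrsim\rho$. \qed

\end{document}
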